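\documentclass[10pt,a4paper]{extarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\cA{\mathcal A}
\def\cE{\mathcal E}
\def\cG{\mathcal G}
\def\cM{\mathcal M}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\LL{\mathbb L}
\def\nn{\mathbb N}
\def\zz{\mathbb Z}
\def\e{\mathrm e}

\begin{document}

\title{The Exact Cost of Data--Dependent Parsing\\ in the Shannon--McMillan--Breiman Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cutting $N$ letters of a stationary source on a finite alphabet $\cA$ into $c_N=o(N)$ blocks, and treating the blocks as independent, is known to change the log--likelihood by $o(N)$. We determine how large this change can be made by looking at the data before cutting. Let $\varphi$ be positive, non-decreasing and sublinear, and let $c_N\to\infty$ be deterministic. Over all sources whose block entropies satisfy $H(\P_n)\le nh(\P)+\varphi(n)$, the largest expected change is asymptotic to
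\[
\min_{n\ge1}\Big\{\frac{N\varphi(n)}{n}+\frac{n\,c_N\log|\cA|}{4}\Big\}.
\]
For sources of excess entropy at most $B$, this is asymptotic to $\sqrt{BNc_N\log|\cA|}$, whereas cuts fixed in advance cost at most $Bc_N$. The bound is approached by sources containing rare random palindromes, cut at stopping times. For a fixed source of finite excess entropy, the change is $o(\sqrt{Nc_N})$ almost surely, and no better rate holds for all such sources when $c_N\to\infty$.
\end{abstract}

\tableofcontents

\section{Introduction}

Fix a finite alphabet $\cA$ with at least two letters, and put $a:=\log|\cA|$. Let $\P$ be a shift--invariant probability measure on $\cA^\nn$, with marginals $\P_n$, block entropies $H(\P_n)$ and entropy rate $h(\P)$. We write $[w]$ for the cylinder determined by a word $w$.

A set of cuts $C\subseteq\{1,\dots,N-1\}$ parses $x_1^N$ into blocks $w_1\cdots w_{|C|+1}$, a block ending after $x_m$ for each $m\in C$. The associated \emph{factorization error} is
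\[
r_N(C,x):=\log\P([x_1^N])-\sum_{i=1}^{|C|+1}\log\P([w_i]).
\]
Grondin~\cite{Gro26} proved that $r_N=o(N)$, almost surely and in $\LL^1(\P)$, for any data--dependent choice of $o(N)$ cuts. The Shannon--McMillan--Breiman (SMB) theorem is therefore stable under sublinear parsings. Estimates of this type enter the analysis of the Ziv--Merhav estimator, where they had been derived from decoupling assumptions~\cite[Lemma~3.11]{BGPR}.

\medskip

At scale $N$, Grondin's theorem does not distinguish cuts fixed in advance from cuts chosen after reading the sample. This leads us to ask: \emph{how much can a parser gain by looking at the data?}

For cuts fixed in advance, the error is governed by the numbers
\[
\cE_n(\P):=H(\P_n)-nh(\P),\qquad \cE(\P):=\sup_n\cE_n(\P).
\]
The sequence $(\cE_n)_{n\ge0}$ vanishes at $0$ and is non-decreasing, concave and $o(n)$. Its supremum is the \emph{excess entropy}, the mutual information between past and future~\cite{CF03}. If $C$ is deterministic and produces at most $c$ blocks, concavity gives
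\begin{equation}\label{eq:blind}
\E\big(r_N(C,\cdot)\big)=\sum_i\cE_{|w_i|}-\cE_N\le c\,\cE_{\lceil N/c\rceil}\le c\,\cE .
\end{equation}
The same bound holds for $\E|r_N|$ up to an additive constant $2$, because $\E(\e^{-r_N})\le1$.

To describe all data--dependent parsings into at most $c$ blocks at once, we set
\[
R^\pm_{N,c}(x):=\max_{|C|<c}\ \pm r_N(C,x)\ \ge0 .
\]
Thus $R^+$ is the largest amount of information that cutting can add, and $R^-$ is the largest amount that it can remove. We show that the worst case of $R^+$ is again determined by the growth of $\cE_n$, but through a formula quite different from \eqref{eq:blind}.

\medskip
\noindent\textbf{Main results.}

\begin{theorem}\label{thm:upper}
For every shift--invariant $\P$ and all integers $1\le c\le N$ and $n\ge1$,
\[
\E(R^+_{N,c})\le \frac{N\cE_n(\P)}{n}+\frac{a\,c\,n}{4}+2c\log\frac{\e N}{c},
\qquad
\E(R^-_{N,c})\le c\log\frac{\e N}{c}.
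\]
\end{theorem}

Both bounds are asymptotically exact in the following sense. A \emph{profile} is a non-decreasing function $\varphi:\nn\to(0,\infty)$ with $\varphi(n)=o(n)$. Let $\cM_\varphi$ be the set of shift--invariant $\P$ such that $\cE_n(\P)\le\varphi(n)$ for all $n$. Every shift--invariant measure belongs to some $\cM_\varphi$. Define
\[
\Gamma_\varphi(\delta):=\min_{n\ge1}\Big\{\frac{\varphi(n)}{n}+\frac{a\,\delta\,n}{4}\Big\},\qquad\delta>0 .
\]

\begin{theorem}\label{thm:exact}
Let $\varphi$ be a profile, and let $c_N$ be deterministic integers with $c_N\to\infty$ and $c_N=o(N)$.
\begin{enumerate}[(i)]
\item As $N\to\infty$,
\[
\sup_{\P\in\cM_\varphi}\E_\P(R^+_{N,c_N})\sim N\,\Gamma_\varphi\Big(\frac{c_N}{N}\Big),
\qquad
\sup_{\P\in\cM_\varphi}\E_\P(R^-_{N,c_N})\sim c_N\log\frac{N}{c_N}.
\]
The second quantity is negligible compared with the first.
\item If $\varphi$ is unbounded, there is a single mixing measure $\P\in\cM_\varphi$ such that, along a subsequence,
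\[
\frac{R^+_{N,c_N}}{N\,\Gamma_\varphi(c_N/N)}\longrightarrow1\qquad\text{in }\LL^1(\P).
\]
\end{enumerate}
\end{theorem}

Taking $\varphi$ constant gives the following, to be compared with the bound $Bc_N$ from \eqref{eq:blind}.

\begin{corollary}[Square--root law]\label{cor:sqrt}
For $B>0$ and $c_N$ as in Theorem~\ref{thm:exact},
\[
\sup_{\P:\ \cE(\P)\le B}\E_\P(R^+_{N,c_N})\sim\sqrt{B\,N\,c_N\log|\cA|}.
\]
\end{corollary}

\begin{remark}[Power laws]
For $\varphi(n)=Bn^\beta$ with $0\le\beta<1$, one computes
\[
\Gamma_\varphi(\delta)\sim(2-\beta)\,B^{\frac1{2-\beta}}\Big(\frac{a\delta}{4(1-\beta)}\Big)^{\frac{1-\beta}{2-\beta}},\qquad\delta\to0 .
\]
At $\beta=1/2$, the value conjectured by Hilberg for natural language (see~\cite{Deb11}), fixed cuts cost $O(\sqrt{Nc_N})$, while the worst case for data--dependent cuts has order $N^{2/3}c_N^{1/3}$.
\end{remark}

The extremal measures in Corollary~\ref{cor:sqrt} depend on $N$. For a fixed measure the bound improves by a factor $o(1)$, and in general by no more.

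\begin{theorem}\label{thm:finite}
\leavevmode
\begin{enumerate}[(i)]
\item Let $\P$ be shift--invariant with $\cE(\P)<\infty$. Then $\P$-a.s., simultaneously for all sequences of positive integers $c_N=o(N)$,
\[
R^\pm_{N,c_N}=o\big(\sqrt{Nc_N}\big).
\]
For each deterministic such sequence, this also holds in $\LL^1(\P)$.
\item Let $c_N=o(N)$ and $\eta_N>0$ be deterministic, with $c_N\to\infty$ and $\eta_N\to0$ along a common subsequence. Then there is a mixing $\P$ with $\cE(\P)<\infty$ such that $R^+_{N,c_N}/(\eta_N\sqrt{Nc_N})\to\infty$ in probability along a subsequence.
\end{enumerate}
\end{theorem}

The choice $\eta_N=c_N^{-1/2}$ identifies the stability threshold at the scale of the central limit theorem. For cuts fixed in advance, $c_N=o(\sqrt N)$ would suffice, by \eqref{eq:blind}.

\begin{corollary}[Factorization at scale $\sqrt N$]
Let $c_N=o(N)$ be deterministic. Then $R^\pm_{N,c_N}/\sqrt N\to0$ in probability for every $\P$ of finite excess entropy if and only if $(c_N)$ is bounded.
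\end{corollary}

Besides~\cite{Gro26}, which gives no rate, the closest earlier results are Ziv's inequality~\cite[\S13.5]{CT06} and its extensions by Kosaraju--Manzini~\cite{KM99} and Ga\'nczorz~\cite{Gan18}. Ga\'nczorz bounds the total empirical entropy of any parsing of an individual string by $N\widehat H_k+ack$ plus the entropy of the block lengths, where $\widehat H_k$ is the empirical entropy of order $k$. He also obtains lower bounds from strings of de Bruijn type. His coding scheme, which we borrow for Theorem~\ref{thm:finite}(i), can be adapted to give upper bounds of the correct order in our setting. The new points are the exact formula for every profile and the stationary sources that attain it. For the upper bound we average over sliding windows, a pointwise form of Shearer's inequality~\cite{CGFS86}, and charge each window to the block containing its centre. Our extremal sources are relatives of the branching copy process of Travers and Crutchfield~\cite{TC11}, in which random words are followed by copies. The lower bound matches the constant $1/4$ because our copies are mirror images.

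\subsection{Preview}

Section~\ref{sec:upper} fixes the notation and proves Theorem~\ref{thm:upper}. Section~\ref{sec:sharp} constructs the extremal measures and proves Theorem~\ref{thm:exact}. In Section~\ref{sec:ext} we prove Theorem~\ref{thm:finite}, and show that the worst case of $R^+$ is approached by a parser that never looks ahead. Two standard martingale lemmas are proved in the appendix.

\section{Notation and Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\subsection{Notation}

We extend $\P$ to a stationary measure on $\cA^\zz$, with shift $(Tx)_k=x_{k+1}$. Pointwise statements refer to sequences all of whose subwords have positive probability. Intervals are intervals of integers, $x_I$ is the word read by $x$ on $I$, and the empty word has probability $1$. We will use that $\P([v])\ge\P([w])$ whenever $v$ is a subword of $w$. Logarithms are natural, $y_+:=\max(y,0)$, and $\log^+y:=(\log y)_+$. The symbol $\sim$ means that the ratio tends to $1$, and $o_\P(1)$ denotes a term tending to $0$ in probability.

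\subsection{A Maximal Inequality}

A \emph{predictor} is a non-negative function $q$ on finite words that equals $1$ on the empty word and satisfies $\sum_{b\in\cA}q(wb)\le q(w)$ for all $w$. Set
\[
\xi_q(x):=\sup_{\ell\ge0}\log\frac{q(x_1^\ell)}{\P([x_1^\ell])}\ \ge0 .
\]
The next lemma is Ville's inequality~\cite{Vil39}; see Section~\ref{app:ville}.

\begin{lemma}\label{lem:ville}
For every predictor $q$ and $z\ge0$, we have $\P(\xi_q>z)\le\e^{-z}$ and $\E\big((\xi_q-z)_+\big)\le\e^{-z}$.
\end{lemma}

Applying it to $q(w)=|\cA|^{-|w|}$, for $\P$ and for its time reversal, gives the same bounds for
\[
\xi^{\to}(x):=\sup_{\ell\ge0}\big\{-\log\P([x_1^\ell])-a\ell\big\},\qquad
\xi^{\gets}(x):=\sup_{\ell\ge0}\big\{-\log\P([x_{1-\ell}^0])-a\ell\big\}.
\]

\subsection{A Sliding--Window Estimate}

Fix $n\ge1$, and put $p=\lfloor (n-1)/2\rfloor$ and $p'=\lfloor n/2\rfloor$. The window $W_j:=[j-p,j+p']$ has $n$ sites. Define
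\[
f_n(x):=-\frac1n\log\P([x_{W_0}]),\qquad
q_n(w):=\prod_{j\in\zz}\P\big([w_{W_j\cap[1,|w|]}]\big)^{1/n}.
\]
Note that $\E(f_n)=H(\P_n)/n$.

\begin{lemma}[Cost of one block]\label{lem:window}
The function $q_n$ is a predictor, and for all integers $s<t$,
\[
-\log\P([x_{s+1}^t])\le\sum_{j=s+1}^tf_n(T^jx)+\frac{an}4
+\xi_{q_n}(T^sx)+\frac12\xi^\to(T^sx)+\frac12\xi^\gets(T^tx).
\]
\end{lemma}

\begin{proof}
If $q_n(w)=0$, then $q_n(wb)=0$ for all $b$. Otherwise, appending $b$ changes only the factors of the $n$ windows containing $|w|+1$. Hence $q_n(wb)/q_n(w)$ is the geometric mean of $n$ numbers $\P([vb])/\P([v])$, where each $v$ is a suffix of $w$. Each of these sums to $1$ over $b$. By the inequality of arithmetic and geometric means, $q_n$ is a predictor.

Let $I=[s+1,t]$. By the definition of $\xi_{q_n}$,
\begin{equation}\label{eq:windows}
-\log\P([x_I])\le\xi_{q_n}(T^sx)+\sum_{j\in\zz}-\frac1n\log\P([x_{W_j\cap I}]).
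\end{equation}
For $j\in I$, the $j$-th term is at most $f_n(T^jx)$, since $x_{W_j\cap I}$ is a subword of $x_{W_j}$.

Exactly $p'$ windows with $j\le s$ meet $I$. They do so in initial segments of $I$, of lengths at most $1,2,\dots,p'$. Their total contribution to \eqref{eq:windows} is at most
\[
\frac an\cdot\frac{p'(p'+1)}2+\frac{p'}n\,\xi^\to(T^sx).
\]
Similarly, the windows with $j>t$ contribute at most $\frac an\cdot\frac{p(p+1)}2+\frac pn\,\xi^\gets(T^tx)$. The claim follows because $p,p'\le n/2$ and
\[
\frac{p(p+1)}2+\frac{p'(p'+1)}2=\Big\lfloor\frac{n^2}4\Big\rfloor.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $z=\log(N/c)$ and
\[
\Phi:=(\xi_{q_n}-z)_++\tfrac12(\xi^\to-z)_++\tfrac12(\xi^\gets\circ T-z)_+ .
\]
By Lemma~\ref{lem:ville}, $\E(\Phi)\le2c/N$. Sum Lemma~\ref{lem:window} over the blocks of any parsing with at most $c$ blocks, and use $\xi\le z+(\xi-z)_+$. Distinct blocks have distinct left endpoints and distinct right endpoints, so
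\[
R^+_{N,c}(x)\le\log\P([x_1^N])+\sum_{j=1}^Nf_n(T^jx)+\frac{acn}4+2cz+\sum_{s=0}^{N-1}\Phi(T^sx).
\]
Taking expectations and using $H(\P_N)\ge Nh(\P)$ proves the first bound.

For fixed $C$, the product $\prod_i\P([w_i])$ is a probability distribution on $\cA^N$, so $\E(\e^{-r_N(C,\cdot)})\le1$. Therefore
\begin{equation}\label{eq:exp}
\E\big(\exp R^-_{N,c}\big)\le\sum_{k<c}\binom{N-1}k\le\Big(\frac{\e N}c\Big)^c,
\end{equation}
and Jensen's inequality proves the second bound.
\end{proof}

\section{The Sharpness of the Bounds}\label{sec:sharp}

\subsection{The Construction of the Palindromic Measures}

Let $\rho=(\rho_L)_{L\ge1}$ be non-negative numbers such that
\[
\theta:=\sum_L2L\rho_L\in(0,1),\qquad\text{and put}\qquad\lambda:=1-\theta+\sum_L\rho_L .
\]
Partition $\zz$ into intervals, called \emph{tiles}, by the stationary renewal process whose steps equal $1$ with probability $(1-\theta)/\lambda$ and $2L$ with probability $\rho_L/\lambda$. The mean step is $1/\lambda$. Hence a tile of length $2L$ begins at a given site with probability $\rho_L$, and a given site lies in a tile of even length with probability $\theta$.

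A tile $[m-L+1,m+L]$ has \emph{centre} $m$ and \emph{mirror pairs} $(m+1-k,m+k)$, for $1\le k\le L$. Given the tiling, assign independent uniform letters to the tiles of length $1$ and to the mirror pairs, the two sites of a pair receiving the same letter. Let $X=(X_k)_{k\in\zz}$ be the resulting sequence and $\P_\rho$ its law.

The word in the current tile, together with the position in that tile, forms a stationary, irreducible and aperiodic Markov chain on a countable set. Thus $\P_\rho$ is mixing. It is a finite--state hidden Markov measure when $\rho$ has finite support.

Cutting at the centre of a tile of length $2L$ causes $L$ random letters to be counted twice. The effect of such a tile on $\cE_n$ is measured by
\begin{equation}\label{eq:g}
g_L(n):=\sum_{k=1}^L\min(n,2k-1)=
\begin{cases}
nL-\lfloor n^2/4\rfloor,&n\le2L,\\
L^2,&n\ge2L.
\end{cases}
\end{equation}
The term $\lfloor n^2/4\rfloor$ is the same as in the proof of Lemma~\ref{lem:window}.

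\subsection{Three Auxiliary Lemmas}

Put
\[
\gamma_L:=\frac{8\log(2L)}{aL},\qquad\kappa(\theta):=2\theta\log\frac2\theta-2\log(1-\theta).
\]
These tend to $0$ as $L\to\infty$ and as $\theta\to0$, respectively.

\begin{lemma}[Block entropies]\label{lem:entropy}
For every $n\ge1$,
\[
\cE_n(\P_\rho)\le\kappa(\theta)+a\sum_L(1+\gamma_L)\rho_L\,g_L(n).
\]
\end{lemma}

\begin{proof}
Let $\cG$ be generated by $(X_k)_{k\le0}$ and by the positions of the tiles meeting $(-\infty,0]$. Let $I$ be the tile containing $0$. We use three $\cG$-measurable variables:
\begin{itemize}
\item $\tau:=\min(n,\max I)$;
\item $\sigma$ is the centre of $I$ if $I$ has a centre in $[1,n-1]$, and $\sigma:=0$ otherwise;
\item $D$ is the number of mirror pairs $(i,j)$ with $i\le0<j\le n$.
\end{itemize}
A pair with $j-i=2k-1$ is counted by $D$ for exactly $\min(n,2k-1)$ positions of its tile. Hence $\E(D)=\sum_L\rho_Lg_L(n)$.

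The mirror pairs contained in $[1,\tau]$ are the pairs $(i,2\sigma+1-i)$ with $1\le i\le\sigma$ and $2\sigma+1-i\le\tau$. They are determined by $(\sigma,\tau)$. Define a law $Q_{\sigma,\tau}$ on $\cA^n$ as follows. The first $\tau$ letters are uniform subject to agreeing on these pairs. The remaining letters are generated independently, by starting a new sequence of tiles at $\tau+1$.

The law of $X_1^n$ given $\cG$ is obtained from $Q_{\sigma,\tau}$ by prescribing $D$ letters, which under $Q_{\sigma,\tau}$ are uniform and independent of each other and of the rest. So the conditional probability of the observed word equals $|\cA|^DQ_{\sigma,\tau}(X_1^n)$. By Gibbs' inequality,
\begin{align*}
nh(\P_\rho)=H\big(X_1^n\mid (X_k)_{k\le0}\big)\ge H(X_1^n\mid\cG)
&=\E\big(-\log Q_{\sigma,\tau}(X_1^n)\big)-a\E(D)\\
&\ge H(X_1^n\mid\sigma,\tau)-a\E(D).
\end{align*}
It follows that
\begin{equation}\label{eq:En}
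\cE_n(\P_\rho)\le a\sum_L\rho_Lg_L(n)+H(\sigma)+H(\tau).
\end{equation}

To bound $H(\tau)$, apply Gibbs' inequality with weights $1-\theta$ at $0$, $\theta/2$ at $n$, and $\theta/(2k(k+1))$ at $0<k<n$. These sum to at most $1$. The event $\{\tau\ne0\}$ has probability at most $\theta$. For $0<k<n$, the event $\{|I|=2L,\ \tau=k\}$ has probability at most $\rho_L$, and it is empty unless $k<2L$. Therefore
\[
H(\tau)\le\frac{\kappa(\theta)}2+2\sum_L\rho_L\min(n,2L)\log(2L).
\]
The same argument gives the same bound for $H(\sigma)$. Finally, summing the inequality $\min(n,2k-1)\ge\frac{2k-1}{2L}\min(n,2L)$ over $k\le L$ gives $\min(n,2L)\le2g_L(n)/L$. Inserting these bounds into \eqref{eq:En} proves the lemma.
\end{proof}

\begin{lemma}[Cutting at the centres]\label{lem:gain}
Let $N\to\infty$, possibly along a subsequence, and let $\rho$, $L$ and $c$ depend on $N$. Assume that either $\rho$ is fixed or $\theta\to0$, and that
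\[
c\ge N\rho_L\to\infty,\qquad \frac{L}{\log(\e/\rho_L)}\to\infty .
\]
Let $K$ be the number of tiles of length $2L$ contained in $[1,N]$. Then
\[
K=(1+o_\P(1))N\rho_L,\qquad R^+_{N,c}(X)\ge(1-o_\P(1))\,aLN\rho_L .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the number of tiles contained in $[1,N]$. Then $\nu/(\lambda N)\to1$ in probability. For fixed $\rho$, this is the law of large numbers for renewal processes. For $\theta\to0$, it follows from $\lambda\to1$, $\nu\le N$ and $\E(\nu)\ge(1-\theta)N$.

The tiles to the right of the tile containing $0$ have i.i.d.\ lengths, and $K$ counts those of length $2L$ among the first $\nu$. For any $\epsilon\in(0,1)$, with probability tending to $1$, $K$ therefore lies between two binomial variables with means asymptotic to $(1\pm\epsilon)N\rho_L$. Chebyshev's inequality gives the first claim.

Select the first $\min(K,c-1)$ of these $K$ tiles, and let $C$ be the set of their centres. Then $|C|=(1+o_\P(1))N\rho_L$. Although $C$ depends on the hidden tiling, it has fewer than $c$ elements, so $R^+_{N,c}(X)\ge r_N(C,X)$.

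Let $w_i$ be the blocks determined by $C$. Let $Y$ list the letters of $X_1^N$ outside the selected tiles, and let $Y_i$ be the part of $Y$ lying in $w_i$. For a discrete variable $V$, write $\pi(V)$ and $\pi(V|C)$ for the probability and the conditional probability of its observed value. Given $C$, the left halves of the selected tiles are independent uniform words, independent of $Y$. No block contains both halves of a selected tile. Hence
\begin{gather}
\P_\rho([X_1^N])\ge\pi(C)\,\pi(X_1^N|C)=\pi(C)\,|\cA|^{-L|C|}\,\pi(Y|C),\label{eq:whole}\\
\prod_i\pi(w_i|C)=|\cA|^{-2L|C|}\prod_i\pi(Y_i|C).\notag
\end{gather}
Together these give $r_N(C,X)\ge aL|C|-Z$, where
\[
Z:=-\log\pi(C)+\log^+\frac{\prod_i\pi(Y_i|C)}{\pi(Y|C)}+\sum_{i=1}^{|C|+1}\log^+\frac{\P_\rho([w_i])}{\pi(w_i|C)}\ \ge0 .
\]
Given $C$, each ratio has mean at most $1$, and so does its $\log^+$. Each site belongs to $C$ with probability at most $\rho_L$, so subadditivity of entropy gives
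\begin{equation}\label{eq:HC}
H(C)\le N\rho_L\log(\e/\rho_L).
\end{equation}
Thus $\E(Z)\le H(C)+N\rho_L+2=o(LN\rho_L)$, and Markov's inequality gives the second claim.
\end{proof}

\begin{lemma}[Choice of the length]\label{lem:length}
Let $\varphi$ be a profile, and put $L_\varphi(\delta):=\lfloor\Gamma_\varphi(\delta)/(a\delta)\rfloor-1$.
\begin{enumerate}[(i)]
\item We have $\Gamma_\varphi(\delta)\ge\sqrt{a\varphi(1)\delta}$. As $\delta\to0$,
\[
\Gamma_\varphi(\delta)\to0,\qquad a\delta L_\varphi(\delta)\sim\Gamma_\varphi(\delta),\qquad\delta\log(1/\delta)=o(\Gamma_\varphi(\delta)).
\]
\item If $\psi$ is a profile with $\psi(n)\sim\varphi(n)$, then $\Gamma_\psi(\delta)\sim\Gamma_\varphi(\delta)$ as $\delta\to0$.
\item If $L=L_\varphi(\delta)\ge1$, then $a\delta\,g_L(n)\le\varphi(n)$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The lower bound follows from $\varphi(n)\ge\varphi(1)$ and the inequality of arithmetic and geometric means. It implies the last two assertions. Also, $\limsup_{\delta\to0}\Gamma_\varphi(\delta)\le\varphi(n)/n$ for every $n$, and $\varphi(n)=o(n)$.

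(ii) If $\psi(n)\ge(1-\epsilon)\varphi(n)$ for $n\ge n_0$, then $\Gamma_\psi(\delta)\ge\min\{(1-\epsilon)\Gamma_\varphi(\delta),\,\psi(1)/n_0\}$. By (i), the first term is the smaller one for small $\delta$. Exchanging $\varphi$ and $\psi$ gives the reverse bound.

(iii) We have $a\delta L\le\Gamma_\varphi(\delta)-a\delta$ and $n\Gamma_\varphi(\delta)\le\varphi(n)+a\delta n^2/4$. For $n\le2L$, \eqref{eq:g} then gives
\[
a\delta\,g_L(n)\le n\Gamma_\varphi(\delta)-a\delta n-a\delta\,\frac{n^2-1}4\le\varphi(n).
\]
For $n\ge2L$, the function $g_L$ is constant and $\varphi$ is non-decreasing.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Write $\delta=c_N/N$. The upper bounds in (i), and the comparison between the two quantities, follow from Theorem~\ref{thm:upper} and Lemma~\ref{lem:length}(i).

\medskip
\noindent\emph{The lower bound for $R^+$.}
Fix $\epsilon\in(0,1)$ and take
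\begin{equation}\label{eq:single}
L=L_\varphi(\delta),\qquad\rho_L=(1-\epsilon)\delta,\qquad\rho_{L'}=0\ \text{ for }L'\ne L.
\end{equation}
By Lemma~\ref{lem:length}(i), $\theta\to0$ and $L/\log(\e/\rho_L)\to\infty$. For large $N$, Lemmas~\ref{lem:entropy} and~\ref{lem:length}(iii) give
\[
\cE_n(\P_\rho)\le\kappa(\theta)+(1+\gamma_L)(1-\epsilon)\varphi(n)\le\varphi(n)\qquad\text{for all }n,
\]
because $\varphi(n)\ge\varphi(1)>0$. Thus $\P_\rho\in\cM_\varphi$. By Lemma~\ref{lem:gain},
\[
R^+_{N,c_N}\ge(1-\epsilon-o_\P(1))\,N\Gamma_\varphi(\delta).
\]
Since $R^+\ge0$, the corresponding bound holds in expectation. Now let $\epsilon\to0$.

\medskip
\noindent\emph{The lower bound for $R^-$.}
Choose $\alpha\in(0,\frac12)$ whose binary entropy is at most $\varphi(1)$, and put $\delta'=(1-\epsilon)\delta$. For large $N$, let $\P$ be the stationary Markov measure on two letters $0,1\in\cA$ with
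\[
\P([1])=\alpha,\qquad\P([01])=\P([10])=\delta'/2 .
\]
Then $\cE_n(\P)=\cE_1(\P)\le\varphi(1)$, so $\P\in\cM_\varphi$. Let $C=\{1\le m<N:x_m\ne x_{m+1}\}$. By the Markov property,
\[
-r_N(C,x)=\sum_{m\in C}\log\frac{\P([x_m])\,\P([x_{m+1}])}{\P([x_mx_{m+1}])}=|C|\log\frac{2\alpha(1-\alpha)}{\delta'} .
\]
Given $x_1$, the run lengths are independent geometric variables, with means alternating between $2\alpha/\delta'$ and $2(1-\alpha)/\delta'$. Since $\delta'N\to\infty$, Chebyshev's inequality gives $|C|=(1-\epsilon+o_\P(1))c_N$. Hence $R^-_{N,c_N}\ge(1-\epsilon-o_\P(1))\,c_N\log(N/c_N)$. Taking expectations and letting $\epsilon\to0$ completes (i).

\medskip
\noindent\emph{A single measure.}
Let $\varphi$ be unbounded. Each $g_L$ is bounded, so each tile length uses up only a bounded part of $\varphi$. This lets us superpose infinitely many lengths.

Choose $\theta_0\in(0,1)$ such that $\kappa\le\varphi(1)/2$ on $(0,\theta_0]$. Put $\epsilon_j=2^{-j}$, $N_0=L_0=0$ and $u_0=\varphi-\varphi(1)/2$. Suppose that $u_{j-1}$ is a positive function on $\nn$ such that $\varphi-u_{j-1}$ is non-negative and bounded. Then
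\[
\psi(n):=\min_{m\ge n}u_{j-1}(m)
\]
is a profile, and $\varphi-\psi$ is bounded, so that $\psi\sim\varphi$. By Lemma~\ref{lem:length}(i)--(ii), we can choose $N_j>N_{j-1}$ so large that $\delta_j:=c_{N_j}/N_j$ and $L_j:=L_\psi(\delta_j)$ satisfy
\begin{equation}\label{eq:choice}
L_j>L_{j-1},\qquad\gamma_{L_j}\le\epsilon_j,\qquad2L_j\delta_j\le\epsilon_j\theta_0,\qquad a\delta_jL_j\ge(1-\epsilon_j)\Gamma_\varphi(\delta_j).
\end{equation}
Set
\[
\rho_{L_j}:=(1-\epsilon_j)\delta_j,\qquad u_j:=u_{j-1}-a(1+\gamma_{L_j})\rho_{L_j}\,g_{L_j}.
\]
By Lemma~\ref{lem:length}(iii), $u_j\ge u_{j-1}-(1-\epsilon_j^2)\psi>0$. Moreover $\varphi-u_j$ is non-negative and bounded, so the induction continues.

Let all other $\rho_L$ vanish. Then $\theta\le\theta_0$, and the positivity of every $u_j$ gives
\[
a\sum_L(1+\gamma_L)\rho_L\,g_L\le\varphi-\varphi(1)/2 .
\]
By Lemma~\ref{lem:entropy}, $\P_\rho\in\cM_\varphi$. By \eqref{eq:choice} and Lemma~\ref{lem:length}(i), Lemma~\ref{lem:gain} applies along $(N_j)$, with $L=L_j$ and $c=c_{N_j}$. So the non-negative variables $V_j:=R^+_{N_j,c_{N_j}}/(N_j\Gamma_\varphi(\delta_j))$ satisfy $\E((1-V_j)_+)\to0$. Part (i) gives $\limsup_j\E(V_j)\le1$. Hence
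\[
\E|V_j-1|=\E(V_j)-1+2\,\E\big((1-V_j)_+\big)\longrightarrow0 .\qedhere
\]
\end{proof}

\section{Finite Excess Entropy and Stopping Times}\label{sec:ext}

\subsection{Proof of Theorem~\ref{thm:finite}}

For $\ell\ge0$, define
\[
U(x):=-\log\P(x_1\mid x_{-\infty}^0)\ge0,\qquad
J_\ell(x):=\log\frac{\P(x_1^\ell\mid x_{-\infty}^0)}{\P([x_1^\ell])} .
\]
By the chain rule, almost surely,
\begin{equation}\label{eq:chain}
-\log\P([x_1^\ell])=\sum_{j=0}^{\ell-1}U(T^jx)+J_\ell(x).
\end{equation}
In particular $\E(J_\ell)=\cE_\ell(\P)$. The next lemma is a case of Barron's convergence theorem for information densities~\cite{Bar85}; see Section~\ref{app:barron}.

\begin{lemma}\label{lem:barron}
If $\cE(\P)<\infty$, then $J_\ell$ converges $\P$-a.s., and $J^*:=\sup_\ell|J_\ell|\in\LL^1(\P)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
(i) By \eqref{eq:exp}, Markov's inequality and the Borel--Cantelli lemma, almost surely
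\[
R^-_{N,c}\le c\log(\e N/c)+3\log N\qquad\text{for all large $N$ and all }c\le N.
\]
This is $o(\sqrt{Nc})$ when $c=o(N)$. The $\LL^1(\P)$ claim for $R^-$ follows from Theorem~\ref{thm:upper}.

For $R^+$, we use the analogues of the phrase probabilities of~\cite{Gan18}. For $k\ge1$, let
\[
\widetilde q_k(w):=|\cA|^{-\min(k,|w|)}\prod_{j=k+1}^{|w|}\frac{\P([w_{j-k}^j])}{\P([w_{j-k}^{j-1}])},
\]
with $0/0:=0$. This is a predictor. By Lemma~\ref{lem:ville} and a union bound, the function
\[
\zeta:=\sup_{k\ge1}\big(\xi_{\widetilde q_k}-\log(k(k+1))\big)_+
\]
satisfies $\P(\zeta>z)\le\e^{-z}$. By \eqref{eq:chain},
\[
-\log\frac{\P([x_{s+1}^{s+k+1}])}{\P([x_{s+1}^{s+k}])}=U(T^{s+k}x)+(J_{k+1}-J_k)(T^sx),
\]
and the left-hand side is non-negative. Hence, for any $C$ with $|C|<c$,
\begin{align*}
\sum_i-\log\widetilde q_k(w_i)
&\le ack+\sum_{s=0}^{N-k-1}\Big(U(T^{s+k}x)+(J_{k+1}-J_k)(T^sx)\Big)\\
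&\le ack-\log\P([x_1^N])+J^*(x)+\sum_{s=0}^{N-k-1}(J_{k+1}-J_k)(T^sx).
\end{align*}
The second line uses $U\ge0$ and \eqref{eq:chain} with $\ell=N$. It follows that
\begin{equation}\label{eq:markov}
r_N(C,x)\le ack+J^*(x)+\sum_{s=0}^{N-k-1}(J_{k+1}-J_k)(T^sx)+\sum_{s\in C\cup\{0\}}\xi_{\widetilde q_k}(T^sx).
\end{equation}

We average \eqref{eq:markov} over $n\le k<2n$. For each $s$, the increments of $J$ telescope to at most $\omega_n(T^sx)$, where $\omega_n:=\sup_{\ell,\ell'\ge n}|J_\ell-J_{\ell'}|$. For these $k$, we also have
\[
\xi_{\widetilde q_k}\le2\log(2n)+\zeta\le3n+\frac1n\,\zeta^2\mathbf 1_{\{\zeta>n\}} .
\]
With $F_n:=\omega_n+\zeta^2\mathbf 1_{\{\zeta>n\}}$, we obtain, almost surely and for all $N$, $c$ and $n$,
\begin{equation}\label{eq:pathwise}
R^+_{N,c}(x)\le(2a+3)\,cn+\frac1n\sum_{s=0}^{N-1}F_n(T^sx)+J^*(x).
\end{equation}
By Lemma~\ref{lem:barron}, $F_1\in\LL^1(\P)$, and $F_n\downarrow0$ almost surely and in $\LL^1(\P)$.

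Fix $\epsilon>0$, and take $c=c_N$ and $n=\lceil\epsilon\sqrt{N/c_N}\rceil$, which tends to infinity. For each fixed $M$ we eventually have $F_n\le F_M$. By \eqref{eq:pathwise} and the ergodic theorem,
\[
\limsup_{N\to\infty}\frac{R^+_{N,c_N}}{\sqrt{Nc_N}}\le(2a+3)\epsilon+\frac1\epsilon\,\E(F_M\mid\mathcal I),
\]
where $\mathcal I$ is the invariant $\sigma$--field. The exceptional null set does not depend on $(c_N)$. Letting $M\to\infty$ and then $\epsilon\to0$ proves the almost sure claim. Taking expectations in \eqref{eq:pathwise}, with the same $n$, proves the $\LL^1(\P)$ claim.

\medskip
(ii) Choose $N_1<N_2<\cdots$ in the given subsequence, and put $\delta_j=c_{N_j}/N_j$ and $L_j=\lfloor2^{-j}\delta_j^{-1/2}\rfloor$. If $N_j$ grows fast enough, then $(L_j)$ is strictly increasing and
\[
\eta_{N_j}\le4^{-j},\qquad\delta_j<\tfrac14,\qquad L_j\ge j\log(\e/\delta_j).
\]
Let $\rho_{L_j}=\delta_j$, and let all other $\rho_L$ vanish. Then $\theta\le\sum_j2^{1-j}\sqrt{\delta_j}<1$. Since $\rho_{L_j}g_{L_j}\le\delta_jL_j^2\le4^{-j}$, Lemma~\ref{lem:entropy} gives $\cE(\P_\rho)<\infty$. By Lemma~\ref{lem:gain},
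\[
R^+_{N_j,c_{N_j}}\ge(1-o_\P(1))\,a\,2^{-j}\sqrt{N_jc_{N_j}} .
\]
The claim follows, because $2^{-j}/\eta_{N_j}\to\infty$.
\end{proof}

\subsection{Parsings by Stopping Times}

The maximum defining $R^+$ allows the parser to read all of $x_1^N$ before cutting. To leading order, this freedom does not affect the worst case. Let $C_k(x)$ be the set of cuts produced by the following sequential rule: \emph{cut whenever the last $2k$ letters read form a palindrome, until $c_N-1$ cuts have been made.}

\begin{proposition}
Let $\varphi$ and $c_N$ be as in Theorem~\ref{thm:exact}, and let $\epsilon\in(0,1)$. For all large $N$, there are a finite--state hidden Markov measure $\P\in\cM_\varphi$ and an integer $k$ such that
\[
\E_\P\big(r_N(C_k(x),x)\big)\ge(1-2\epsilon)\,N\,\Gamma_\varphi(c_N/N).
\]
\end{proposition}

\begin{proof}
Take $\P=\P_\rho$ as in \eqref{eq:single}, and $k=\lceil6a^{-1}\log(1/\rho_L)\rceil$. Then $k=o(L)$. We keep the notation $K$, $C$, $Y$, $\pi$ of the proof of Lemma~\ref{lem:gain}. Let
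\[
C':=\{m\in[2k,N-1]:\ X_{m-2k+1}^m\text{ is a palindrome}\}.
\]

We first count $C'$. At most $K+2$ of its elements $m$ are such that $m-k$ is the centre of a tile. Condition on the tiling, and suppose that $m-k$ is not a centre. Then $m\in C'$ requires $k$ equalities, each between two distinct independent uniform letters of the construction. Each such letter occupies at most two sites, so each equality shares a letter with at most two others. We can thus select at least $k/3$ independent equalities, and $m\in C'$ has conditional probability at most $|\cA|^{-k/3}\le\rho_L^2$. By Markov's inequality and Lemma~\ref{lem:gain}, $|C'|\le(1-\epsilon+o_\P(1))c_N$. So $C_k(X)=C'$ with probability tending to $1$.

Next, let $w$ be any word that occurs as a block of the parsing $C'$. No palindrome of length $2k$ inside $w$ ends before the last letter of $w$. We claim that this implies
\begin{equation}\label{eq:nopal}
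\P([w])\le|\cA|^{2k-|w|}.
\end{equation}
Given a tiling, the probability of reading $w$ on $[1,|w|]$ is either $0$ or $|\cA|^{d-|w|}$, where $d$ is the number of mirror pairs contained in $[1,|w|]$. In the second case no tile contributes more than $k$ pairs, since its $k+1$ innermost pairs would produce a palindrome of length $2k$ followed by another letter. As $L>k$, no tile of length $2L$ is contained in $[1,|w|]$. Hence at most two such tiles meet this interval, and $d\le2k$. This proves \eqref{eq:nopal}.

The list $Y$ has $N-2L|C|$ letters. Combining \eqref{eq:whole} and \eqref{eq:nopal}, we find that on the event $\{C_k(X)=C'\}$,
\[
r_N(C',X)\ge aL|C|-2akc_N+\log\pi(C)-\log^+\frac{|\cA|^{-(N-2L|C|)}}{\pi(Y|C)} .
\]
By \eqref{eq:HC} and $k=o(L)$, the last three terms are $o(Lc_N)$ in $\LL^1$. Therefore
\[
r_N(C_k(X),X)\ge(1-\epsilon-o_\P(1))\,N\Gamma_\varphi(c_N/N).
\]
The negative part of the left-hand side is at most $R^-_{N,c_N}$, whose mean is $o(N\Gamma_\varphi(c_N/N))$. Taking expectations completes the proof.
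\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:ville}}\label{app:ville}

\begin{proof}
Let $\mathcal W$ consist of the words $w$ that satisfy $q(w)>\e^z\P([w])$ and have no proper prefix with this property. The set $\mathcal W$ is prefix--free, so $\sum_{w\in\mathcal W}q(w)\le1$. Hence $\P(\xi_q>z)\le\sum_{w\in\mathcal W}\P([w])\le\e^{-z}$. Integrating this tail bound gives the second inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:barron}}\label{app:barron}

\begin{proof}
Let $\mu$ be the measure on $\cA^\zz$ under which $x_{-\infty}^0$ and $x_1^\infty$ are independent and have the same laws as under $\P$. On the $\sigma$--field generated by $x_{-\infty}^\ell$, the measure $\P$ has density $M_\ell=\e^{J_\ell}$ with respect to $\mu$. Thus $(M_\ell)$ is a $\mu$-martingale with $\int M_\ell\log M_\ell\,\mathrm d\mu\le\cE(\P)$. It is therefore uniformly integrable, and converges $\mu$-a.s.\ to $M=\mathrm d\P/\mathrm d\mu$. In particular $J_\ell\to\log M$ holds $\P$-a.s., and Fatou's lemma gives $\log^+M\in\LL^1(\P)$.

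For $z>0$, Doob's maximal inequality under $\mu$ yields
\[
\P\Big(\sup_\ell J_\ell>z\Big)\le\P(\log M>z/2)+\e^{z/2}\mu\Big(\sup_\ell M_\ell>\e^z\Big)\le\P(\log M>z/2)+\e^{-z/2}.
\]
Decomposing according to the first $\ell$ with $M_\ell<\e^{-z}$ gives $\P(\inf_\ell J_\ell<-z)\le\e^{-z}$. Both bounds are integrable in $z$, so $J^*\in\LL^1(\P)$.
\end{proof}

\end{document}
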